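# Self-adapted diluted multi-state neural networks: a sharp capacity for retrieval from weak cues

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random patterns an extremely diluted network of $Q$-state neurons can retrieve from arbitrarily weak cues, when each node adapts its synapses to its own pattern bits and to arbitrary self-consistent messages from its inputs. We assume that individual synapses are weak and that adaptation preserves the symmetry under permuting and reversing patterns. Retrieval means that the overlap eventually stays above a positive constant, with size, connectivity and time tending to infinity in that order.

For even $Q$ at any threshold and retrieval noise, and for odd $Q$ under an explicit bound on the threshold, the capacity is exactly $\gamma^2/(1-\gamma)^2$ patterns per input. Here $\gamma<1$ is the gain of a neuron in the non-retrieving state. Training with noise gives $\gamma^2$. For noiseless binary neurons the capacity is $15.58$, compared with $2/\pi$ and with Gardner's errorless bound $2$. For noiseless neurons with even $Q$ and a tuned threshold it grows as $\frac94Q^4/\ln^2Q$. The optimal networks are obtained by an existence argument. An explicit Hebbian prescription reaches $\gamma^2/(1-\gamma^2)$.

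## 1. Introduction

An attractor network [1] should store many patterns and recall them from poor cues. The competition between these aims is clearest in the extremely diluted model, whose dynamics can be solved. With binary neurons and Hebbian couplings, it retrieves from any cue of positive overlap up to the load $\alpha=2/\pi$, where the retrieval overlap vanishes continuously [2]. Optimized couplings store patterns without error up to $\alpha=2$ [3], but their basins of attraction become narrow long before that load [4,5].

Wong and Sherrington asked which couplings perform best in a given retrieval environment. Their answer builds on training with noise [6] and is called the principle of adaptation [7]: the training examples should be as noisy as the states met during retrieval. Erichsen and Theumann [8] extended it to $Q$-state neurons and worked out $Q=3$ and $Q=4$ by the replica method. They found moderate improvements, suggested that the threshold could matter more at larger $Q$, and left general $Q$ open.

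In these works the deviation of a retrieval state from its pattern is treated as fresh noise. Only its magnitude is matched in training. Part of that deviation, however, is fixed by the couplings and recurs whenever the pattern is recalled. A node can therefore learn to use it as signal. Doing so changes the node's own output, so the network must become self-consistent node by node, and not only in its overlap and activity.

The purpose of this paper is to find the capacity of adaptation in this fuller sense. Each node may receive any finite message from its inputs and use any learning rule, subject to weak synapses and symmetry among the patterns. Let $\gamma$ be the linear gain of a neuron. In the equations of [7,8], a weak signal is amplified at each step by at most $\gamma/\sqrt\alpha$. We prove that the best possible factor is
$$\gamma\,(1+1/\sqrt\alpha),$$
for every even $Q$, and for odd $Q$ at moderate threshold. Without retrieval noise and with tuned thresholds, this raises the weak-cue capacities for $Q=2,3,4$ from $0.64,\ 0.81,\ 0.88$ to $15.6,\ 80.8,\ 234$. As in [2], retrieval is partial and the overlap may be small.

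Gardner's errorless bound has been exceeded before with threshold-linear units, which retrieve sparser versions of non-binary patterns [9]. Here the patterns are dense and the neurons may be binary. Structured training noise was studied in [10]. Our constructions use two known ideas: aligning a neuron with the principal component of its inputs [11], and correlating a structured coupling matrix with a random one [12]. We know of no earlier determination of the capacity considered here.

Section 2 defines self-adapted networks, reduces their dynamics to a tree and collects two estimates. Section 3 states and proves the results and evaluates them for particular $Q$. Section 4 contains a summary and the limitations.

## 2. Adaptation with messages

Each of $N$ nodes has $C$ inputs $i_1,\dots,i_C$, drawn independently and uniformly. Node $i$ holds the bits $\xi_i\in\{\pm1\}^p$ of $p=\lfloor\alpha C\rfloor$ independent unbiased patterns, and a unit vector $J_i\in\mathbb R^C$ of couplings. We write $\kappa=\alpha^{-1/2}$. As in [8], the dynamics is
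$$S_i(t+1)=g\Big(\sum_{j=1}^CJ_{ij}S_{i_j}(t)+Tz_i(t)\Big),\tag{1}$$
where the $z_i(t)$ are independent standard Gaussians and $T\ge0$. Among the $Q$ equally spaced states $-1,\dots,1$, the output $g(h)$ is the one nearest to $h/(2b)$. Here $b>0$ is the threshold parameter, and a fair coin breaks ties. The jump points of $g$ are denoted by $\theta_k$.

A *cue* consists of independent $S_i(0)=\pm1$ with means $m_0\xi_i^1+m_0'\xi_i^2$, where $0\le m_0'<m_0$ and $m_0+m_0'\le1$. It is *pure* if $m_0'=0$. The overlap with pattern $\mu$ is $N^{-1}\sum_i\xi_i^\mu S_i(t)$.

For a standard Gaussian $z$, with density $\varphi$, put
$$G(h,v)=\mathbb E\,g(h+\sqrt v z),\qquad A(h,v)=\mathbb E\,g(h+\sqrt v z)^2 .$$
Primes on $G$ denote derivatives in $h$. Since $g^2$ is a non-decreasing function of $|h|$, we have $A(h,v)\ge A(0,v)$, and $A(0,v)$ is non-decreasing in $v$. Let $a_*$ be the largest solution of $a=A(0,a+T^2)$, and let $v_*=a_*+T^2$. **We assume throughout that $v_*>0$**, which is automatic if $Q$ is even or $T>0$. The gain is
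$$\gamma=G'(0,v_*)=v_*^{-1/2}\,\mathbb E[z\,g(\sqrt{v_*}z)].\tag{2}$$
The Cauchy–Schwarz inequality gives $0<\gamma<1$. We call the neuron *regular* if $Q$ is even, or if $\theta_k^2\le v_*$ for all $k$.

A *scheme* consists of a finite set of messages, on which the signed permutations of the $p$ patterns act, and a rule
$$(J_i,\ell_i)=\mathcal F(\xi_i,\omega_i;\ell_{i_1},\dots,\ell_{i_C}).\tag{3}$$
The $\omega_i$ are i.i.d. random seeds. A *self-adapted network* is an assignment of messages $\ell_i$ that agrees with (3) at all but $o(N)$ nodes, in probability, together with the couplings given by (3). The assignment may be found by any means, with full knowledge of the graph, patterns and seeds.

A family of such networks, with one scheme for each large $C$, is *admissible* if it has two properties.

* **Weak synapses.** We have $|J_{ij}|\le\delta_C$, where $\delta_C\to0$.
* **Pattern symmetry.** Applying a signed permutation $P$ to $\xi_i$ and to the incoming messages changes the output of (3), in law, to $(J_i,P\ell_i)$. The empirical law of the messages converges in probability to a deterministic law $\pi$ that is invariant under every $P$.

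The number of messages may grow arbitrarily fast with $C$. The choice $\ell_i=\xi_i$ gives the single-node optimization of [7,8], where weak synapses are implicit in the Gaussian local fields. A message could instead list, to any precision, the node's mean output in each retrieval state.

Some symmetry requirement is needed to make the problem meaningful. Without it one could merge patterns in large groups and store only their majorities. That gives a positive overlap at any load, but does not distinguish the patterns in a group.

For any rule with finitely many messages, let $\Phi\nu$ be the law of the outgoing message when the incoming ones are i.i.d. with law $\nu$. The next lemma uses the moment calculation familiar from random Boolean networks [13], with the concentration argument of Frieze [14].

**Lemma 1.** *Fix $C$ and the rule, and let $N\to\infty$.*

*(a) The empirical law $\nu_N$ of any assignment with $o(N)$ violations satisfies $\Phi\nu_N-\nu_N\to0$ in probability.*

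*(b) If $\Phi\pi=\pi$, there are assignments with $o(N)$ violations whose empirical law tends to $\pi$.*

*Proof.* For a fixed assignment with empirical law $\nu$, the messages returned by the rule at the $N$ nodes are i.i.d. with law $\Phi\nu$.

(a) Choose an exceptional set of $\lfloor\delta N\rfloor$ nodes, the messages on it, and the empirical law $\nu'$ outside it. There are $\exp[N(o_\delta(1)+o_N(1))]$ choices, and each determines $\nu$. The expected number of completions with no violation outside the set is the probability that $N-\lfloor\delta N\rfloor$ samples from $\Phi\nu$ have empirical law $\nu'$. If $\|\Phi\nu-\nu\|_1\ge\varepsilon$ and $\delta$ is small, this is at most $e^{-c\varepsilon^2N}$. Take a union bound with $\delta$ small compared with $\varepsilon$.

(b) Take an empirical law $\pi_N=\pi+O(1/N)$ with the same support as $\pi$. Let $Z$ count the assignments with this law and no violation. Then $\mathbb EZ$ is the probability that $N$ samples from $\Phi\pi_N=\pi+O(1/N)$ have empirical law $\pi_N$. By Stirling's formula, $\mathbb EZ\ge N^{-O(1)}$.

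In the same way, the pairs of assignments with a given joint empirical law contribute one multinomial probability to $\mathbb EZ^2$. There are $N^{O(1)}$ joint laws, so $\mathbb EZ^2\le N^{O(1)}$. Hence $\mathbb P(Z>0)\ge N^{-O(1)}$.

Let $V$ be the least number of violations among assignments with law $\pi_N$. Changing the inputs, bits and seed of one node changes $V$ by at most one. Therefore $\mathbb P(|V-\mathbb EV|\ge u)\le2e^{-2u^2/N}$. Since $\mathbb P(V=0)\ge N^{-O(1)}$, we obtain $\mathbb EV=O(\sqrt{N\ln N})$. ∎

Consider now a rooted tree of depth $t+1$ in which every internal node has $C$ inputs. Give the leaves i.i.d. messages with law $\pi$, and apply (3) at all other nodes, as in a recursive tree process [15]. Apply the cue at depth $t$ and run (1). Then the overlap in the self-adapted network converges in probability to
$$m_C^\mu(t)=\mathbb E[\xi^\mu S(t)],\tag{4}$$
evaluated at the root.

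To see this, enlarge the message to $(\ell_i,\xi_i,S_i(0),\dots,S_i(t))$, and include the cue and the dynamical noise in the seed. By Lemma 1(a), every limit point $\nu$ of the enlarged empirical law satisfies $\nu=\Phi^{t+1}\nu$ for the enlarged rule. The right-hand side depends only on the marginal $\pi$, and it is the law at the root.

Two further estimates will be needed. The first concerns a single neuron.

**Lemma 2.** *Let $v>0$, and suppose that $Q$ is even or that all $\theta_k^2\le v$. Then*

*(a) $G'(h,v)\le G'(0,v)$ for all $h$, and $G'''(0,v)<0$ if $Q$ is even;*

*(b) $v\,\partial_vA(0,v)<A(0,v)$.*

*Proof.* Rescale so that $v=1$. Let $\langle\cdot\rangle$ average over the jump points with weights $\varphi(\theta_k)$. Then
$$G'(h)/G'(0)=e^{-h^2/2}\langle\cosh h\theta\rangle .$$
This is at most one if all $|\theta_k|\le1$.

For even $Q$, the jump points form a central segment of a lattice $d\mathbb Z$. Adding the rest of the lattice increases $\langle\cosh h\theta\rangle$ and strictly increases $\langle\theta^2\rangle$. It turns the ratio into $\Theta(h)/\Theta(0)$, where Poisson summation gives
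$$\Theta(h):=d\sum_{k\in\mathbb Z}\varphi(kd-h)=\sum_{n\in\mathbb Z}e^{-2\pi^2n^2/d^2}\cos(2\pi nh/d)\le\Theta(0).$$
Expanding at $h=0$ shows that $\langle\theta^2\rangle\le1$ on the full lattice. Thus $\langle\theta^2\rangle<1$ on the segment, which completes (a).

Statement (b) is equivalent to $\mathbb E[(3-z^2)g(z)^2]>0$. The function
$$\mathbb E[(3-z^2)1_{|z|>\theta}]=4\,\mathbb P(z>\theta)-2\theta\varphi(\theta)$$
is positive on $[0,1]$ and changes sign once. Since $g^2$ is a non-negative combination of a constant and such indicators, the case $|\theta_k|\le1$ follows.

For even $Q$, scale $g$ so that its jumps have height $d$, and add pairs of jump points one at a time. The expectation starts positive and, once it begins to decrease, never increases again. It therefore suffices to treat the infinite staircase $\hat g$. Integration by parts gives
$$\mathbb E[z\hat g]=\Theta(0)\ge1,\qquad\mathbb E[(z^2-1)\hat g^2]=2\Theta(0)\langle\theta^2\rangle\le2\Theta(0).$$
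By Cauchy–Schwarz, $\mathbb E\hat g^2>\Theta(0)^2\ge\Theta(0)$, which proves (b). ∎

Write $Y\lesssim y$ if, for every $\varepsilon>0$, the probability of $Y>y+\varepsilon$ decays faster than any power of $C$. Such bounds hold simultaneously for all inputs of a node, by a union bound.

**Lemma 3.** *Let $X$ be an $n\times C$ matrix, with $n$ of order $C$ and entries bounded by $2$. Suppose its columns are i.i.d., with a law invariant under signed permutations. If the mean square of the entries of a column is $\lesssim q$, then $\|X\|/(\sqrt n+\sqrt C)\lesssim\sqrt q$.*

*Proof.* By exchangeability, each entry has second moment at most $q+o(1)$. Hoeffding's inequality shows that the mean square of each row is also $\lesssim q$. Given the absolute values of the entries, their signs are independent and fair.

Bandeira and van Handel [16, Theorem 3.1 and Corollary 3.2] prove that the expected norm of such a matrix is at most
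$$(1+\varepsilon)\Big(r_1+r_2+5\max|X_{kj}|\sqrt{\ln\min(n,C)/\ln(1+\varepsilon)}\Big)$$
for $0<\varepsilon\le\frac12$. Here $r_1$ and $r_2$ are the largest row and column lengths. The norm is a convex $2$-Lipschitz function of the signs. By Talagrand's inequality [17], it exceeds its mean by $\varepsilon\sqrt C$ with exponentially small probability. ∎

## 3. Results and discussion

Adapting the terminology of [7,8], we call a family a *wide retriever* if there is $m_*>0$ such that every pure cue, however weak, gives
$$\liminf_{t\to\infty}\ \liminf_{C\to\infty}\ m^1_C(t)\ge m_* .$$
In an admissible family, a pure cue produces exactly zero overlap (4) with every other pattern. Indeed, reversing that pattern leaves the joint law of the couplings and the cue unchanged.

**Theorem 1.** *Assume $v_*>0$, and let*
$$\alpha_*=\frac{\gamma^2}{(1-\gamma)^2}.$$

*(i) For every $\alpha<\alpha_*$ there is an admissible wide retriever. For even $Q$ it can be chosen to resolve mixed cues: the first overlap is eventually bounded below by $m_*$, and $\lim_t\lim_Cm_C^2(t)=0$. For $Q=2$ its overlap converges, from every pure cue, to the same positive limit.*

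*(ii) Suppose the neuron is regular and $\alpha>\alpha_*$. There is $\bar m>0$ such that every admissible family and every pure cue with $m_0\le\bar m$ satisfy*
$$\lim_{t\to\infty}\limsup_{C\to\infty}|m^1_C(t)|=0.$$
*For $Q=2$ and $T\ge1$ one can take $\bar m=1$.*

**Theorem 2.** *Assume $v_*>0$ and $\alpha<\gamma^2/(1-\gamma^2)$. For small $\rho>0$, the explicit prescription (9) below has the retrieval properties of Theorem 1(i). Its number of sweeps tends to infinity after $N$ and before $C$.*

For comparison, linearize the retrieval equations of [8] at zero overlap. The overlap is multiplied by $\gamma$ times the mean stability $p^{-1}\sum_{\mu,j}\xi_i^\mu J_{ij}\xi^\mu_{i_j}$. By Cauchy–Schwarz this mean is at most $\kappa+o(1)$, with equality for the Hebb rule. Training with noise therefore amplifies weak cues only up to $\alpha=\gamma^2$.

### 3.1. Loss of the cue above $\alpha_*$

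We prove Theorem 1(ii) by following the entire reproducible part of the state, whether or not it points along the pattern.

Work on the tree, and condition on all bits, messages and couplings. Let $x^\mu$ and $e^\mu$ be the conditional means of $S(t)$ and $S(t)^2$ at a node, when the pure cue is given for pattern $\mu$. By pattern symmetry, the pairs $(x^\mu,e^\mu)$ are exchangeable, and their law is invariant under changing the sign of any $x^\mu$. Different inputs of a node carry independent copies of these pairs.

Suppose that at time $t$ there are constants $q,a^-,a^+$ with
$$\frac1p\sum_\mu(x^\mu)^2\lesssim q,\qquad a^-\lesssim\frac1p\sum_\mu e^\mu\lesssim a^+ .\tag{5}$$
Initially, $q=m_0^2$ and $a^\pm=1$. At the next step, the field at the root is a sum of conditionally independent terms. Its mean and variance are
$$H^\mu=\sum_jJ_jx_j^\mu,\qquad V^\mu=T^2+\sum_jJ_j^2d_j^\mu,\qquad d_j^\mu=e_j^\mu-(x_j^\mu)^2\in[0,1].$$
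However $J$ was chosen, Lemma 3 gives
$$\frac1p\sum_\mu(H^\mu)^2\lesssim(1+\kappa)^2q.\tag{6}$$

Next we show that $V^\mu$ hardly depends on $\mu$. Let $D$ be the matrix $(d_j^\mu)$ with each column mean subtracted. Given their unordered entries, its columns are independent uniform permutations. Fix unit vectors $u,u'$, and reveal each column in order of decreasing $|u_\mu|$. Exchanging position $\mu$ of column $j$ with a later position changes $u^{\mathsf T}Du'$ by at most $2|u_\mu u_j'|$. Azuma's inequality therefore gives
$$\mathbb P(u^{\mathsf T}Du'>r)\le e^{-r^2/8}.$$
A union bound over $\frac14$-nets, with at most $9^{p+C}$ pairs, shows that $\|D\|=O(\sqrt C)$ except with exponentially small probability. Let $\bar V$ be the average of the $V^\mu$. Since $\sum_jJ_j^4\le\delta_C^2$,
$$\frac1p\sum_\mu(V^\mu-\bar V)^2\le\frac{\delta_C^2\|D\|^2}{p}\lesssim0 .$$

By (5), the distance from $\bar V$ to $I=[a^--q+T^2,\ a^++T^2]$ is $\lesssim0$. Suppose $I\subset[v_*/2,\infty)$. By weak synapses and the Berry–Esseen theorem, the new values of $x^\mu$ and $e^\mu$ are $G(H^\mu,\bar V)$ and $A(H^\mu,\bar V)$, with errors whose mean square over $\mu$ is $\lesssim0$.

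Put $L(v)=\max_hG'(h,v)$, which is continuous in $v$. We have $|G(h,v)|\le L(v)|h|$ and $0\le A(h,v)-A(0,v)=O(h^2)$, uniformly for $v\ge v_*/2$. By (6), the bounds (5) hold at time $t+1$ with
$$\begin{aligned}
q_{\rm new}&=(1+\kappa)^2\,q\,\max_IL^2,\\
a^-_{\rm new}&=A(0,a^--q+T^2),\\
a^+_{\rm new}&=A(0,a^++T^2)+Kq,
\end{aligned}\tag{7}$$
where $K$ does not depend on the scheme.

Lemma 2 gives $L(v_*)=\gamma$ and $\partial_vA(0,v_*)<a_*/v_*\le1$. The condition $\alpha>\alpha_*$ means that $(1+\kappa)\gamma<1$. Choose $\vartheta<1$ and $0<\eta<v_*/4$ such that
$$(1+\kappa)^2L(v)^2\le\vartheta,\qquad\partial_vA(0,v)\le\vartheta\qquad\text{for }|v-v_*|\le2\eta .$$
The region $|a^\pm-a_*|\le\eta$, $q\le(1-\vartheta)\eta/(1+K)$ is invariant under (7), and there $q_{\rm new}\le\vartheta q$.

For $m_0=0$, both $a^\pm$ decrease to $a_*$. By continuity, for small $m_0$ the recursion enters this region, with $I\subset[v_*/2,\infty)$ along the way. Thus $q\to0$. Since $\limsup_C|m_C^1(t)|\le\sqrt q$, the first claim follows.

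Finally, let $Q=2$ and $T\ge1$. Then $e^\mu=1$ and $\gamma^2=2/[\pi(1+T^2)]$. Pólya's inequality [18] states that $G(h,v)^2\le1-e^{-2h^2/(\pi v)}$. Put $\vartheta=(1+\kappa)^2\gamma^2<1$. Jensen's inequality, (6), and $1-e^{-u}\le u/(1+u/2)$ allow us to take
$$q_{\rm new}=1-\exp\Big(-\frac{\vartheta q}{1-q/2}\Big)\le\frac{2\vartheta}{1+\vartheta}\,q$$
for all $q\le1$. Hence even a perfect cue is lost. ∎

### 3.2. Hebbian learning of recoded patterns

To attain (6), a node should align its couplings with the principal component of its inputs. Its output must then be an equally good input for other nodes, and must stay correlated with the pattern.

Fix $0<\rho<1$ and let $\bar\rho=\sqrt{1-\rho^2}$. A node receives vectors $w_1,\dots,w_C\in\mathbb R^p$, which form the columns of a matrix $W$. It computes a vector $y\in\mathbb R^p$ by one of two rules.

* **Principal rule.** The vector $y$ points along the top eigenvector of $WW^{\mathsf T}$, with a fair sign. Its length is that of an independent standard Gaussian vector.
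* **Random rule.** We set $y=WR$, where $R$ is an independent uniform unit vector.

Let $\zeta^\mu$ be $\xi^\mu$ times the modulus of an independent standard Gaussian. The node's outgoing vector and couplings are
$$w=\rho\zeta+\bar\rho y,\qquad J=\frac{W^{\mathsf T}\tilde w}{|W^{\mathsf T}\tilde w|},\qquad\text{where }\tilde w=\rho\xi+\bar\rho y .\tag{8}$$
This is the Hebb rule applied to recoded patterns. If $W$ is standard Gaussian, then $y$ is standard Gaussian and independent of $\zeta$. So $w$ is again *exactly* standard Gaussian. Rotation invariance also makes $J$ uniform on the sphere.

To turn the principal rule into a scheme, let the message be $w$ with each coordinate rounded to the nearest multiple of $1/C$ in $[-C,C]$. The receiving node uses its seed to redraw $w_j$ from the Gaussian law conditioned on the message. The rounded Gaussian law $\pi$ then satisfies $\Phi\pi=\pi$.

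If $\max_j|J_j|>C^{-1/4}$, replace $J$ by the constant unit vector. On the tree this happens with probability $o(1)$ and does not affect the limits below. Lemma 1(b) now supplies an admissible family.

The random rule needs no existence argument. Draw $R_i$ and $\zeta_i$ once, start from $w_i=0$, and make $n$ parallel sweeps
$$y_i\leftarrow\sum_jR_{ij}w_{i_j},\qquad w_i\leftarrow\rho\zeta_i+\bar\rho y_i .\tag{9}$$
Then define the couplings by (8). For fixed $n$, the limit $N\to\infty$ is given by the tree, because bounded neighborhoods are asymptotically independent trees.

On the infinite tree, the iteration converges to a standard Gaussian $w$, with mean square error $p\bar\rho^{2n}$. The couplings converge in probability. So do the states at each fixed time: the limiting $J$ is uniform, so almost surely no nonzero input configuration puts the field at a jump point. We may therefore analyze the two rules together, with Gaussian vectors on the tree.

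**Lemma 4.** *Let $W$ be standard Gaussian. There is a standard Gaussian vector $y'$, independent of $(\zeta,y)$, such that $\Lambda=WJ$ satisfies*
$$\Lambda^\mu=s\xi^\mu+\lambda y^\mu+\lambda'y'^\mu+o_P(1)$$
*for each fixed $\mu$. For the principal and random rules, respectively,*
$$(s,\lambda,\lambda')=\frac{(\kappa^2\rho,\ (1+\kappa)^2\bar\rho,\ \kappa\rho)}{\sqrt{(1+\kappa)^2\bar\rho^2+\kappa^2\rho^2}},\qquad(s,\lambda,\lambda')=\frac{(\kappa^2\rho,\ (1+\kappa^2)\bar\rho,\ \kappa)}{\sqrt{\bar\rho^2+\kappa^2}} .$$

*Proof.* Write $\approx$ for equality up to a vector of length $o_P(\sqrt p)$. Suppose $x$ is independent of $W$ and $|x|^2/p\to1$. Conditioning on $W^{\mathsf T}x$ gives
$$p^{-1}WW^{\mathsf T}x\approx\kappa^2x+\kappa r,\tag{10}$$
where $r$ is isotropic in $x^\perp$ and $|r|^2/p\to1$.

For the principal rule, the top eigenvalue of $p^{-1}WW^{\mathsf T}$ tends to $(1+\kappa)^2$ [19]. Taking $x=\xi$ in (10) gives
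$$p^{-1}WW^{\mathsf T}\tilde w\approx\kappa^2\rho\,\xi+(1+\kappa)^2\bar\rho\,y+\kappa\rho\,r .$$
Here $y\cdot r=o_P(p)$ by (10), because $y$ is an eigenvector and $y\cdot\xi=o_P(p)$.

For the random rule, $WW^{\mathsf T}-yy^{\mathsf T}$ is a Wishart matrix independent of $(\xi,y)$. Applying (10) to it with $x=\tilde w$ gives
$$p^{-1}WW^{\mathsf T}\tilde w\approx\bar\rho\,y+\kappa^2\tilde w+\kappa r .$$
Again $r$ is asymptotically orthogonal to $\xi$ and $y$. In both cases, taking the scalar product with $\tilde w$ gives $|W^{\mathsf T}\tilde w|$, and hence the stated denominators.

Given $(\zeta,y)$, rotations that fix $\xi$ and $y$ preserve the law of $\Lambda$. So the component of $\Lambda$ orthogonal to these two vectors has a uniform direction. Give this direction an independent $\chi_{p-2}$ length, and add an independent standard Gaussian vector in the span of $\xi$ and $y$. This defines $y'$, with $y'\approx r$. The error vector has exchangeable coordinates and length $o_P(\sqrt p)$, so each fixed coordinate tends to zero. ∎

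As $\rho\to0$ we have $s\to0$, while $\lambda$ tends to $1+\kappa$ or $\sqrt{1+\kappa^2}$. From now on, take $\rho$ small enough that $\lambda>1$, and put $\beta=\rho\sqrt{2/\pi}$. The dynamics closes on the activity $a$ and the overlaps $c_\mu=\lim_C\mathbb E[w^\mu S]$ with the recoded patterns.

**Lemma 5.** *For $\mu=1,2$, the limits $m_\mu(t)=\lim_Cm_C^\mu(t)$ exist. Starting from $c=\beta(m_0,m_0')$ and $a=1$, they are given by*
$$\begin{aligned}
v&=a+T^2+(\lambda^2+\lambda'^2-1)|c|^2,\\
m_\mu^{\rm new}&=\mathbb E[\xi^\mu G(s\,c\cdot\xi,v)],\\
c_\mu^{\rm new}&=\beta m_\mu^{\rm new}+\bar\rho\lambda c_\mu\,\mathbb E\,G'(s\,c\cdot\xi,v),\\
a^{\rm new}&=\mathbb E\,A(s\,c\cdot\xi,v),
\end{aligned}\tag{11}$$
*where $\xi$ is uniform on $\{\pm1\}^2$. At all times $|c|\le1$ and $a_*\le a\le1$.*

*Proof.* A hat denotes restriction to the first two patterns. We show by induction that each conditional probability $\mathbb P(S(t)=\sigma\mid w)$ is within $o(1)$ in $L^2$ of a function of $\hat w$. This function is independent of $C$ and is smooth with bounded derivatives. The property survives rounding and redrawing, since conditional expectation contracts $L^2$ and the mesh tends to zero. It holds at $t=0$, because $\mathbb E[\xi^\mu\mid w]$ is an error function of $w^\mu$.

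Assume it at time $t$. Put $f(w)=\mathbb E[S\mid w]$, and let $F(\hat w)$ be its limit. The function $F$ is odd, and $c=\mathbb E[\hat wF]=\mathbb E\nabla F$. The pairs $(w_j,S_j)$ at the inputs are i.i.d. Split the field as
$$\sum_jJ_j[f(w_j)-F(\hat w_j)]+\sum_jJ_jF(\hat w_j)+\sum_jJ_j[S_j-f(w_j)].\tag{12}$$

*The first sum vanishes.* The function $f-F$ changes sign when the first two coordinates are reversed together. It is invariant under signed permutations of the other coordinates. Group the coordinates in pairs. Let $X_{kj}$ be the value of $f-F$ at $w_j$ after exchanging the first and $k$th pairs. Then $X$ has the symmetries required by Lemma 3.

Let $\epsilon=\|f-F\|_2\to0$. Call a column bad if its mean square exceeds $\epsilon$; this has probability at most $\epsilon$. By Lemma 3, $\|X\|=O_P(\sqrt C)$, and the norm becomes $o_P(\sqrt C)$ when the bad columns are set to zero. Since $\mathbb EJ_j^4\le3/C^2$,
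$$\mathbb E\sum_{j\text{ bad}}J_j^2\le\sqrt{3\epsilon}.$$
Thus $|XJ|=o_P(\sqrt C)$. The coordinates of $XJ$ are exchangeable, and the first one is the sum in question. It therefore tends to zero in probability.

*The second sum contains the signal.* We use a conditioning argument in the spirit of [20]. Let $\mathcal G$ be generated by $\zeta,y,y',\Lambda,WW^{\mathsf T}$ and $J$. Rotating the rows of $W$, together with $R$ if present, preserves their law. It rotates $J$ and leaves the other listed variables unchanged. Given $\mathcal G$, we can therefore write
$$\hat W=\hat\Lambda J^{\mathsf T}+B\Omega .$$
Here the rows of $\Omega$ are a uniform orthonormal pair in $J^\perp$, and $B$ is the positive square root of $\hat W\hat W^{\mathsf T}-\hat\Lambda\hat\Lambda^{\mathsf T}=C\,\mathrm{Id}+O_P(\sqrt C)$.

A standard Gaussian $2\times C$ matrix $Z$ has the same form, with $\hat\Lambda$ and $B^2$ replaced by independent Gaussian and Wishart variables. Using the same $\Omega$, we obtain $Z$ independent of $\mathcal G$ such that
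$$\hat W-Z=(\hat\Lambda-ZJ)J^{\mathsf T}+MZ(\mathrm{Id}-JJ^{\mathsf T}),\qquad\|M\|=O_P(C^{-1/2}).\tag{13}$$
The Hilbert–Schmidt norm of this difference is $O_P(1)$.

Expand $F(\hat w_j)$ about $Z_j$. The quadratic remainders contribute $O_P(\max_j|J_j|)=o_P(1)$. The term containing $M$ also vanishes, because the sums $\sum_jJ_j\,\partial_\mu F(Z_j)Z_j^\nu$ are centered and $O_P(1)$. Since $\sum_jJ_j^2\nabla F(Z_j)\to c$, we obtain
$$\sum_jJ_jF(\hat w_j)=c\cdot\hat\Lambda+\sum_jJ_j[F(Z_j)-c\cdot Z_j]+o_P(1).$$
Given $\mathcal G$, the last sum is asymptotically centered Gaussian with variance $\mathbb EF^2-|c|^2$, by Lindeberg's theorem.

*The third sum is independent noise.* Given $W$, $Z$ and $\mathcal G$, its terms are independent and centered. Its variance is $\sum_jJ_j^2\operatorname{Var}(S_j\mid w_j)$. The induction hypothesis and $\mathbb EJ_j^4\le3/C^2$ let us replace each conditional variance by a smooth function of $\hat w_j$. By (13), the sum then tends to $a-\mathbb EF^2$. Lindeberg's theorem applies again.

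Combining the three sums and adding thermal noise, the field given $\mathcal G$ is asymptotically Gaussian, with
$$\text{mean }\ c\cdot(s\hat\xi+\lambda\hat y+\lambda'\hat y'),\qquad\text{variance }\ a-|c|^2+T^2 .$$
This variance is positive. If $F\ne0$, then $|c|^2<\mathbb EF^2\le a$, because $F$ is bounded. If $F=0$, the variance is $a+T^2\ge v_*$.

The triples $(\zeta^\mu,y^\mu,y'^\mu)$ are independent over $\mu$. Conditioning on $w$ thus gives limiting state probabilities that depend only on $\hat w$. To see their smoothness, substitute $\hat y=(\hat w-\rho\hat\zeta)/\bar\rho$ and integrate against the Gaussian density of $\hat\zeta$ given $\hat w$.

Averaging, with an integration by parts in $y^\mu$, gives (11). Finally, $v\ge a+T^2\ge v_*$ implies $a^{\rm new}\ge A(0,v_*)=a_*$. This closes the induction. ∎

### 3.3. Retrieval below the critical loads

We now prove Theorem 1(i) with the principal rule and Theorem 2 with the random rule. Their hypotheses say, respectively, that $\gamma(1+\kappa)>1$ and $\gamma\sqrt{1+\kappa^2}>1$. In either case, for small $\rho>0$,
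$$\gamma(\beta s+\bar\rho\lambda)>1.\tag{14}$$

Put $c_\pm=c_1\pm c_2$ and $\Gamma=\mathbb E\,G'(s\,c\cdot\xi,v)>0$. Equations (11) become
$$m_1^{\rm new}\pm m_2^{\rm new}=G(sc_\pm,v),\qquad c_\pm^{\rm new}=\beta G(sc_\pm,v)+\bar\rho\lambda\Gamma c_\pm .\tag{15}$$
The order $0<c_-\le c_+$ is preserved. On the compact set $0\le c_-\le c_+\le\sqrt2$, $a_*\le a\le1$, the ratio $c_+^{\rm new}/c_+$ extends to a positive continuous function. It is thus bounded below by some $\delta\in(0,1)$. At $c=0$ it equals $(\beta s+\bar\rho\lambda)G'(0,a+T^2)$.

When $c=0$, the activity converges to $a_*$, uniformly over initial values in $[a_*,1]$. By (14), there is an integer $k$ such that the product of $k$ successive ratios then exceeds $3$. By continuity, there is $\varepsilon>0$ such that $c_+$ at least doubles in $k$ steps whenever $c_+\le\varepsilon$. Otherwise it falls by at most the factor $\delta^k$. Consequently,
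$$\liminf_{t\to\infty}c_+(t)\ge\delta^{2k}\varepsilon$$
for every cue. Since $m_1^{\rm new}\ge\frac12G(sc_+,v)$, the first overlap has a positive lower limit, bounded below independently of the cue. This proves wide retrieval.

Let $Q$ be even. The variance $v$ stays in a compact subset of $(0,\infty)$, uniformly for small $\rho$. By Lemma 2(a), we can take $\rho$ so small that $G(\cdot,v)$ is strictly concave on $[0,\sqrt2s]$ for all these $v$. Then $G(sc,v)/c$ is strictly decreasing in $c$.

By (15), the ratio $c_-/c_+$ never decreases. As long as it stays away from one and $c_+$ stays away from zero, it is multiplied at each step by a factor bounded away from one. Hence $c_-/c_+\to1$, and $m_2(t)\to0$.

For $Q=2$ and a pure cue we have $a=1$, and (15) reduces to
$$c^{\rm new}=\beta\operatorname{erf}(su/\sqrt2)+2\bar\rho\lambda\,u\,\varphi(su),\qquad u=c/\sqrt v\le1 .$$
For $s\le1$ this map of $[0,1]$ is increasing. The ratio $c^{\rm new}/c$ is strictly decreasing and exceeds one near zero. The map therefore has a unique positive fixed point, which attracts every $c>0$. This completes both proofs. ∎

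### 3.4. Two, three, four and many states

For binary neurons, Theorem 1 gives
$$\alpha_*(T)=\Big(\sqrt{\pi(1+T^2)/2}-1\Big)^{-2}.$$
For $T\ge1$ this is the capacity of admissible networks even with perfect cues. At $T=1$ it equals $1.68$, against $1/\pi$ for the Hebb rule.

For more states, the capacity is governed by a classical quantization problem. Let $D_Q$ be the least mean square error in approximating a standard Gaussian by $Q$ equally spaced symmetric levels.

**Corollary.** *Let $T=0$, let $Q$ be even or equal to $3$, and take $b=\frac12\sqrt{1-D_Q}$. Then the neuron is regular and $\gamma^2=1-D_Q$. As $Q\to\infty$ through even values,*
$$\alpha_*\sim\frac{9\,Q^4}{4\ln^2Q},\qquad\frac{\gamma^2}{1-\gamma^2}\sim\frac{3\,Q^2}{4\ln Q}.$$

*Proof.* Let $\check z$ be the optimal approximation of $z$, and let $l$ be its largest level. Optimality under rescaling gives $\mathbb E[z\check z]=\mathbb E\check z^2=1-D_Q$. With $\sqrt v=2b/l$ we have $\check z=l\,g(\sqrt vz)$, and hence $A(0,v)=v$.

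For $Q=3$, the jump points are at approximately $\pm0.612\sqrt v$ [21]. So in all the stated cases Lemma 2(b) applies at every $v'\ge v$, and shows that $A(0,v')/v'$ is strictly decreasing there. Thus $v=v_*$, and (2) gives $\gamma=\sqrt{1-D_Q}$. The asymptotics follow from the result $D_Q\sim\frac43Q^{-2}\ln Q$ of Hui and Neuhoff [22]. ∎

The optimal quantizers of [21] give the following critical loads for weak cues at $T=0$.

| $Q$ | $b$ | Training with noise, $\gamma^2$ | Explicit rule, $\gamma^2/(1-\gamma^2)$ | Capacity, $\gamma^2/(1-\gamma)^2$ |
|---|---|---|---|---|
| 2 | any | 0.637 | 1.75 | 15.6 |
| 3 | 0.450 | 0.810 | 4.26 | 80.8 |
| 4 | 0.469 | 0.881 | 7.41 | 234 |

Under training with noise, no number of states can push this load past one. With recoding, three states already take an explicit rule past Gardner's value $2$.

## 4. Summary and concluding remarks

For regular neurons, we have found the exact weak-cue capacity of self-adapted diluted networks with weak synapses and pattern symmetry. The amplification factor $1+\alpha^{-1/2}$ has a simple reading. Couplings of unit length transmit a reproducible signal with unit strength even without learning, and learning adds at most $\alpha^{-1/2}$. Training with noise uses only the second contribution. Self-consistent recoding uses both, so learning has only to make up for the loss $1-\gamma$ in the neuron. Without retrieval noise, that loss is quantization error, which explains the large effect of additional states.

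The results have several limitations.

* They concern the limits $N\to\infty$, $C\to\infty$ and $t\to\infty$ in that order. We do not estimate memory lifetimes in a finite network, or claim microscopic fixed points.
* We have not optimized the overlap. Our proof takes $\rho$ small, and then $m_*$ is small. There is no conflict with Gardner's bound, which concerns errorless storage.
* The upper bound does not cover $\alpha=\alpha_*$, odd $Q$ at large threshold, or learning signals sent backwards along connections. It covers strong cues only for $Q=2$ and $T\ge1$.
* Above the load $\gamma^2/(1-\gamma^2)$, our networks come from the existence statement of Lemma 1. How closely an efficient learning algorithm can approach $\alpha_*$ remains open.
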